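# Lower and upper bounds on the number of Newton systems in deterministic methods for the $P_*(\kappa)$-weighted linear complementarity problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior-point methods for the $P_*(\kappa)$-weighted linear complementarity problem (WLCP) use many different paths, transformations and neighborhoods, but they all solve diagonally scaled Newton systems. We bound the number of such systems needed by any deterministic method that has no other access to the matrix. For the monotone linear complementarity problem started on the central path, reducing the gap by a factor $\varepsilon\le 1/4$ requires $\Omega(\min\{n,\sqrt{n/\ln n}\,\ln(1/\varepsilon)\})$ systems. In this model, the classical bound $O(\sqrt n\ln(1/\varepsilon))$ is therefore optimal within a factor $O(\sqrt{\ln n})$ whenever it is below $n$. For arbitrary weights and any strictly feasible starting point, we define an effective dimension $m$. We prove a lower bound of order $\min\{m,\sqrt{(1+\kappa)m}\}$ and give a full-Newton step method that attains it, for fixed $\kappa$, up to a logarithmic factor. An $\Omega(\sqrt n)$ lower bound is also proved for linear optimization in the corresponding model.

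**Keywords:** $P_*(\kappa)$-weighted linear complementarity problem; Interior-point method; Full-Newton step; Oracle complexity; Lower bound

## 1. Introduction

Let $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and $\omega\in\mathbb R^n_+$. The weighted linear complementarity problem of Potra [1,2] asks for a solution of
$$s=Mx+q,\qquad xs=\omega,\qquad x\ge0,\quad s\ge 0. \tag{1}$$
The case $\omega=0$ is the linear complementarity problem (LCP). We assume that a point $(x^0,s^0)$ of
$$\mathcal F^0=\{(x,s)>0:s=Mx+q\}$$
is given. We also assume that $M$ is a $P_*(\kappa)$-matrix [3], that is,
$$z^TMz+4\kappa\sum_i\max\{z_i(Mz)_i,0\}\ge0\qquad\text{for all }z\in\mathbb R^n. \tag{2}$$
For $\kappa=0$ the problem is called monotone.

From a well-centered point, interior-point methods (IPMs) solve the $P_*(\kappa)$-LCP in $O((1+\kappa)\sqrt n\ln(1/\varepsilon))$ iterations [3]. Kernel functions [4] and algebraically equivalent transformations (AETs) [5] have produced many new search directions, but no better exponent of $n$. Chi, Gan, Gao and Chen [6] applied an AET to (1), with a bound that grows with the ratio of the initial products to the weights. Ma, Végh and Vladu [7] reduced the dependence on $\kappa$ to $\sqrt{1+\kappa}$ at the cost of a higher power of $n$. Exponents below $1/2$ are known for special matrices, such as symmetric M-matrices [8].

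The lower bounds known to us concern prescribed classes of steps or paths. Todd and Ye [9] proved that a class of long-step methods can need order $n^{1/3}$ iterations. Deza, Nematollahi and Terlaky [10] came within logarithmic factors of $\sqrt n$ for methods that follow the central path. Allamigeon, Gaubert and Vandame [11] treated the central paths of all self-concordant barriers. These results leave open whether adaptive weights, a new transformation, or a combination of earlier directions could do much better.

We show that they cannot. We consider every deterministic method that accesses $M$ only through Newton systems, with arbitrary diagonal coefficients and arbitrary right-hand sides. Computation between systems is free, and the iterates need not be interior or feasible. The results are as follows.

- For every $\omega$ and every starting point, the number of systems needed is governed by an effective dimension $m\le n$. For fixed $\kappa$ it is $\sqrt{m+1}$, up to a logarithmic factor (Theorems 1 and 2, Corollary 1).
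- For the monotone LCP, the classical bound is optimal in $n$ and $\varepsilon$ jointly, within $O(\sqrt{\ln n})$, until it reaches the trivial bound $n$ (Theorem 3).
- In linear optimization, order $\sqrt n$ systems are needed to bring the duality gap below half of its initial value (Theorem 4).

These statements concern information. They do not apply to randomized methods or to methods that read the entries of the matrix.

The lower bounds use a resisting oracle in the sense of Nemirovski and Yudin [12]. Their usual device, a hidden rotation, is unavailable because rotations do not preserve the orthant. Our adversary instead builds a chain of pairs of coordinates, one pair for each system. Solving the problem requires passing a signal through an absolute value at every pair. The absolute value is even and every linear map is odd, so the newest pair can always be chosen to block the current linear system.

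Section 2 defines the model and presents an algorithm. Section 3 analyzes the algorithm and the adversary. Section 4 derives the complexity bounds, Section 5 treats linear optimization, and Section 6 concludes.

Products, quotients, square roots, maxima and absolute values of vectors are componentwise. We write $e$ for the all-ones vector, $e_i$ for a unit vector, and $\|\cdot\|$ for the Euclidean or spectral norm. The restriction of $v$ to an index set $S$ is $v_S$, and $\bar S$ is the complement of $S$. Positive definite matrices need not be symmetric. Throughout, $\Lambda:=1+4\kappa$.

## 2. Newton-type methods for $P_*(\kappa)$-WLCP

### 2.1. The search directions and the effective dimension

A *call* consists of vectors $\alpha,\beta\ge0$ with $\alpha+\beta>0$, and a vector $a\in\mathbb R^n$. Its *answer* is the solution of
$$\Delta s=M\Delta x,\qquad \alpha\Delta x+\beta\Delta s=a, \tag{3}$$
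or a report that this system is singular.

The usual AET and kernel directions have $(\alpha,\beta)=(s,x)$ and differ only in $a$. Correctors and higher-order terms cost one call each. A residual in the first equation, as in infeasible IPMs, is removed by shifting $\Delta s$. The choice $(\alpha,\beta)=(e,0)$ returns $Ma$, so $q=s^0-Mx^0$ also costs one call.

Put
$$y^0=\sqrt{x^0s^0},\qquad y^*=\sqrt\omega,\qquad R=\|y^0-y^*\|,$$
and assume $R>0$. We call $x$ an *$\varepsilon$-solution* if
$$x\ge0,\qquad s=Mx+q\ge0,\qquad \|\sqrt{xs}-y^*\|\le\varepsilon R. \tag{4}$$
For $\omega=0$, the last condition says $x^Ts\le\varepsilon^2(x^0)^Ts^0$. In general, $d=\|\sqrt{xs}-y^*\|$ is related to the customary residual by
$$d^2/\sqrt n\le\|xs-\omega\|\le d\,(d+2\max y^*).$$

**Definition 1.** A *Newton-type method* is a deterministic procedure that receives $\kappa,x^0,s^0,\omega,\varepsilon$, makes calls adaptively, and outputs a vector $x$. Let $\mathcal N=\mathcal N(\kappa,x^0,s^0,\omega,\varepsilon)$ be the least $k$ such that some Newton-type method finds an $\varepsilon$-solution with at most $k$ calls for every $M\in P_*(\kappa)$, where $q=s^0-Mx^0$.

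Since $n$ calls reveal $M$, we have $\mathcal N\le n$.

**Definition 2.** Let $m(\varepsilon)$ be the largest $j\in\{1,\dots,n\}$ such that at least $j$ weights satisfy $\omega_i\le\varepsilon^2R^2/j$, and let $m(\varepsilon)=0$ if there is no such $j$. The *effective dimension* is $m:=m(1)$.

Zero weights always count, so $m(\varepsilon)=n$ for the LCP. A positive weight counts only if it is small compared with the distance to be covered. We also set
$$\bar t=\frac{R}{2\sqrt{m+1}},\qquad \chi=\max\Big\{1,\frac{\bar t}{\min y^0}\Big\}.$$

**Table 1.** Numbers of Newton systems. The LCP rows assume $x^0=s^0=e$, and $\tilde O$ omits a logarithm of the data and the accuracy.

| Problem | Source | Bound |
|---|---|---|
| WLCP | [2] | $\tilde O\Big(\Lambda\frac{(x^0)^Ts^0/n+\lVert x^0s^0-\omega\rVert}{\min x^0s^0}\Big)$ |
| WLCP, $x^0s^0>\omega>0$ | [6] | $\tilde O\Big(1+\Lambda\frac{\max x^0s^0}{\min\omega}\big\lVert\frac{x^0s^0-\omega}{\omega}\big\rVert\Big)$ |
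| LCP | [7] | $\tilde O\big(\min\{\Lambda\sqrt n,\sqrt\Lambda\,n^{9/8}\}\big)$ |
| WLCP | Theorem 1 | $O\big(\Lambda\sqrt{m+1}\,\ln(\chi/\varepsilon)\big)$ |
| WLCP | Theorem 2 | $\Omega\big(\min\{m(\varepsilon),\sqrt{\Lambda m(\varepsilon)\ln(1/\varepsilon)}\}\big)$ |
| Monotone LCP | Theorem 3 | $\Omega\big(\min\{n,\sqrt{n/\ln n}\,\ln(1/\varepsilon)\}\big)$ |

### 2.2. An IPM with full-Newton step

Our upper bound uses target following [13] with Darvay's square-root direction [5]. For a target $y>0$, the direction solves
$$\Delta s=M\Delta x,\qquad s\Delta x+x\Delta s=2\sqrt{xs}\,(y-\sqrt{xs}). \tag{5}$$
This system is nonsingular for $M\in P_*(\kappa)$ and $x,s>0$ [3]. The targets are
$$y(\tau,t)=\max\{(1-\tau)y^0+\tau y^*,\ te\}.$$
The method raises the small products to a common level, moves toward $\omega$, and then lowers the level.

**Algorithm 1.**

> Set $(x,s)=(x^0,s^0)$, $\tau=0$, $t=\min\{\bar t,\min y^0\}$ and $\theta=1/(18\Lambda\sqrt{m+1})$.
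>
> While $\tau<1$ or $t>\varepsilon\bar t$:
>
> 1. If $\tau=0$ and $t<\bar t$, set $t:=\min\{(1+\theta)t,\bar t\}$. Otherwise, if $\tau<1$, set $\tau:=\min\{\tau+\theta,1\}$. Otherwise set $t:=(1-\theta)t$.
> 2. Solve (5) with $y=y(\tau,t)$, and set $(x,s):=(x+\Delta x,s+\Delta s)$.

## 3. Analysis of the algorithm and of the adversary

**Lemma 1.** *Let $(x,s)\in\mathcal F^0$, $y\ge te>0$ and $\|y-\sqrt{xs}\|\le t/(2\Lambda)$. Then the full step (5) gives $(x^+,s^+)\in\mathcal F^0$ with $\|y-\sqrt{x^+s^+}\|\le t/(4\Lambda)$.*

**Proof.** Let $z=\sqrt{xs}$ and $p=y-z$. By (5), there is a vector $g$ with $z\Delta x/x=p+g$ and $z\Delta s/s=p-g$. Since $\Delta x\Delta s=p^2-g^2$, inequality (2) gives $\|g\|^2\le\Lambda\|p\|^2\le t^2/(4\Lambda)$. Hence $x^+=(x/z)(y+g)$ and $s^+=(s/z)(y-g)$ are positive. Finally, $x^+s^+=y^2-g^2$, so $0\le y-\sqrt{x^+s^+}\le g^2/t$. □

The adversary needs coordinates whose values in all earlier answers can be reproduced, with small coefficients, from the other coordinates. The next lemma selects them online. Its proof uses the barrier potential of Batson, Spielman and Srivastava [14].

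**Lemma 2.** *Let $K\ge1$, $F_0\subseteq\{1,\dots,n\}$ and $\mu:=22K/|F_0|\le1$. Consider any sequence of at most $2K+1$ requests to record a vector of $\mathbb R^n$ and at most $2K$ requests to remove an index. Start with $S=\emptyset$ and $P=I$. At each removal, one can add a new index of $F_0$ to $S$ and update the matrix $P$ so that:*

1. *$(Pv)_{\bar S}=v_{\bar S}$ and $\|(Pv)_S\|^2\le\mu\|v_{\bar S}\|^2$ for all $v$;*
2. *once $b$ has been recorded, $Pb$ never changes.*

*In particular, $Pv$ depends only on $v_{\bar S}$, and $b-Pb$ vanishes at every index removed after $b$ was recorded.*

**Proof.** Let $F=F_0\setminus S$, and let $V\subseteq\mathbb R^F$ be spanned by the restrictions of the recorded vectors. We define $(Pv)_S=\Gamma v_F$, where the linear map $\Gamma$ vanishes on $V^\perp$.

Put $\nu_0=\mu/2$, $h=\nu_0/(2K)$ and $\nu=\nu_0+|S|h\le\mu$. We maintain that the operator $Q=\nu I-\Gamma^T\Gamma$ on $V$ is positive definite, and that
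$$\operatorname{tr}Q^{-1}\le(\text{number of recorded vectors})/\nu_0 .$$
This implies property 1. Recording a vector leaves $\Gamma$ unchanged and adds at most one eigenvalue, equal to $\nu$, to $Q$. It therefore preserves the invariant.

Consider a removal. If $V=\{0\}$, any index will do. Otherwise let $Z=(Q+hI)^{-1}$, so that
$$\operatorname{tr}Q^{-1}-\operatorname{tr}Z\ge h\operatorname{tr}Z^2 .$$
Let $g_i$ be the projection of $e_i$ onto $V$, and put
$$U_i=\frac{g_i^TZ^2g_i}{h\operatorname{tr}Z^2}+g_i^TZg_i .$$
Since $\sum_{i\in F}g_ig_i^T$ is the identity on $V$,
$$\sum_{i\in F}U_i=\frac1h+\operatorname{tr}Z\le\frac{5K}{\nu_0}=\frac5{11}|F_0|\le\frac{|F|}2 .$$
Choose $i$ with $U_i\le1/2$. Then $2g_i^TZg_i<1$, so $Q_1=Q+hI-2g_ig_i^T$ is positive definite. By the Sherman–Morrison formula,
$$\operatorname{tr}Q_1^{-1}=\operatorname{tr}Z+\frac{2g_i^TZ^2g_i}{1-2g_i^TZg_i}\le\operatorname{tr}Z+h\operatorname{tr}Z^2\le\operatorname{tr}Q^{-1}.$$

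As $\nu+h\le1$, positivity of $Q_1$ gives $e_i\notin V$. Thus the restriction $v\mapsto v'=v_{F\setminus\{i\}}$ is injective on $V$. Define $\Gamma'v'=(\Gamma v,v_i)$ for $v\in V$, and extend it by zero on the orthogonal complement. This ensures property 2. The new quadratic form satisfies
$$(\nu+h)\|v'\|^2-\|\Gamma'v'\|^2=v^T(Q+hI)v-(1+\nu+h)v_i^2\ge v^TQ_1v ,$$
while $\|v'\|\le\|v\|$. The trace of the inverse of a positive form does not increase when the form increases or the underlying Euclidean norm decreases. So the invariant is preserved. □

We now pass to the standard modulus variables. The substitution $x=D\tilde x$, $s=D^{-1}\tilde s$ with $D=\operatorname{diag}\sqrt{x^0/s^0}$ replaces $M$ by $DMD$. It preserves (2), (4) and the class of calls, so we may assume $x^0=s^0=y^0$. Write
$$\Delta x=v+u,\qquad\Delta s=v-u,\qquad M=(I-W)(I+W)^{-1}.$$
Then (3) becomes
$$u=Wv,\qquad v=\Sigma u+b, \tag{6}$$
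where $\Sigma=\operatorname{diag}\frac{\beta-\alpha}{\alpha+\beta}$ and $b=\frac a{\alpha+\beta}$. For $\kappa=0$ we also allow *generalized calls*, in which $\Sigma$ is any matrix with $\|\Sigma\|\le1$.

Fix $K,F_0,\mu$ as in Lemma 2, and put
$$r=y^*-y^0,\qquad\gamma=(1+2\mu/\Lambda)^{-1}.$$
The adversary will remove pairs of indices $T_1,\dots,T_K$ and choose unit vectors $\xi^l$ supported on $T_l$. In terms of the current $P$, define the linear functionals
$$\ell_1(v)=\frac{\sqrt{\gamma\Lambda}}{2R}\,r^TPv,\qquad \ell_{l+1}(v)=\gamma\,|\xi^l|^T(v-Pv). \tag{7}$$

**Lemma 3.** *An adversary can answer any $K$ adaptive calls, which may be generalized if $\kappa=0$, by vectors $v^1,\dots,v^K$ so that the final map $Wv=\sum_{l=1}^K\ell_l(v)\xi^l$ has the following properties.*

1. *Each $(v^t,Wv^t)$ is the answer given to call $t$ and is the unique solution of (6).*
2. *$Pr=r$, and $\ell_{K+1}(v^t)=0$ for all $t$.*
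3. *For all $v$,*
$$\|Wv\|^2\le\gamma\big(\|v_S\|^2+\Lambda\|v_{\bar S}\|^2\big). \tag{8}$$
4. *$M\in P_*(\kappa)$, and both $\|M-I\|$ and $\|M^{-1}-I\|$ are at most $2K\sqrt\Lambda$.*

**Proof.** First consider any partial sum $W=\sum_{l\le t}\xi^l\ell_l$ at any stage. Order the coordinates as $\bar S,T_1,T_2,\dots$. Then $W$ is strictly block lower triangular. With $\vartheta=2\mu/\Lambda$, Lemma 2 gives
$$\ell_1(v)^2\le\frac{\gamma\Lambda}4\|Pv\|^2\le\frac{\gamma\Lambda}2\|v_{\bar S}\|^2,$$
$$\sum_{l\ge1}\ell_{l+1}(v)^2\le\gamma^2(1+\vartheta)\Big(\|v_S\|^2+\frac{\|(Pv)_S\|^2}{\vartheta}\Big)\le\gamma\Big(\|v_S\|^2+\frac\Lambda2\|v_{\bar S}\|^2\Big).$$
This proves (8). It also shows that $I-\Sigma W$ is invertible: by triangularity if $\Sigma$ is diagonal, and because $\|W\|<1$ if $\kappa=0$.

The adversary first records $r$, so $Pr=r$ throughout. In round $t$ it receives $(\Sigma,b)$ and acts as follows, with $W'=\sum_{l<t}\xi^l\ell_l$.

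(a) It solves $\hat v=\Sigma W'\hat v+b$ and records $\hat v$.

(b) It removes two indices, which form $T_t$. This changes $P$ and $W'$, but not $P\hat v$ or $W'\hat v$. Moreover, $\hat v-P\hat v$ vanishes on $T_t$.

(c) It puts $Z=(I-\Sigma W')^{-1}\Sigma$. The function
$$\xi\mapsto|\xi|^T(I-P)Z\xi$$
is continuous and odd on the unit circle of $\mathbb R^{T_t}$, so it has a zero. The adversary takes such a zero as $\xi^t$.

(d) It solves $v^t=\Sigma(W'+\xi^t\ell_t)v^t+b$, records $v^t$, and returns $v^t$ and $u^t=(W'+\xi^t\ell_t)v^t$.

We have $v^t=\hat v+\ell_t(v^t)Z\xi^t$, so (b) and (c) give $\ell_{t+1}(v^t)=0$. In later rounds $Pv^t$ is unchanged, and $v^t-Pv^t$ vanishes on all later pairs. Thus $\ell_l(v^t)$ keeps its value for $l\le t$ and is zero for $l>t$. This proves properties 1 and 2.

For $i\in\bar S$ we have $u_i=0$, and hence $\Delta x_i\Delta s_i=v_i^2$. The left side of (2) at $z=\Delta x$ is therefore at least $\|v\|^2-\|Wv\|^2+4\kappa\|v_{\bar S}\|^2$, which is nonnegative by (8).

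Finally, $W$ maps into $\mathbb R^S$ and is nonexpansive there. So $\|W^j\|\le\sqrt\Lambda$ for $j\ge1$, and $W^{K+1}=0$. The expansions $M^{\pm1}=I+2\sum_{j=1}^K(\mp W)^j$ complete the proof. □

To obtain a bound linear in $\ln(1/\varepsilon)$, the adversary must restart at a smaller scale on nearly all coordinates. Eliminating the used coordinates destroys the diagonal form of a call, which is why we admitted generalized calls.

For $p=(x,s)$ put $\mathfrak q(p)=x^Ts$. In dimension $d$, a generalized call is the same thing as a $d$-dimensional affine subspace of $\mathbb R^{2d}$ on whose direction space $\mathfrak q\le0$. Indeed, $\mathfrak q=\|v\|^2-\|u\|^2$, so a subspace on which $\mathfrak q\le0$ has dimension at most $d$, and at dimension $d$ it is the graph of a contraction $u\mapsto v$. Such a call meets the graph of any positive definite matrix in exactly one point, which is the answer.

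**Lemma 4.** *There are absolute constants $C,n_0$ with the following property. Let $n\ge n_0$, $K=\lceil\sqrt{n\ln n}\rceil$, $j\ge1$ and $n/2+4Kj\le d\le n$. In dimension $d$, an adversary can announce a vector $q$ with $\|q\|\le n^2$, answer $j(K-1)$ generalized calls, and then produce a positive definite $M$ consistent with its answers such that:*

1. *$Me+q=e$;*
2. *the solution $p^*$ of the LCP with data $(M,q)$ has $\|p^*\|\le n^2$;*
3. *$\mathfrak q(p-p^*)\ge n^{-Cj}$ for all $p\in(0,q)+\mathcal V$, where $\mathcal V$ is spanned by the answers and $(e,Me)$.*

**Proof.** All exponents written $O(1)$ below are absolute and independent of $j$ and $C$.

*Step 1: the first phase.* Apply Lemma 3 with $\kappa=0$, $y^0=e$, $\omega=0$ and $F_0=\{1,\dots,d\}$. The adversary makes the first call itself, with $\Delta x=e$, and announces $q=e-Me$. Then $\|q\|\le2K\sqrt n\le n^2$. It next answers $K-1$ calls. Note that $(0,q)+\mathcal V=(e,e)+\mathcal V$.

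Put $c_l=\gamma^{l-1}\sqrt{\gamma d}/2$ and $v^*=-e+\sum_{l\le K}c_l|\xi^l|$. Since $r=-e$, we have $Pv^*=-e$, and (7) gives $\ell_l(v^*)=c_l$ for $l\le K+1$. The solution of the current LCP is therefore
$$\hat p=\Big(\sum_{l\le K}c_l(|\xi^l|+\xi^l),\ \sum_{l\le K}c_l(|\xi^l|-\xi^l)\Big).$$
Both parts vanish outside $S$, and $\|\hat p\|\le n$.

We have $\gamma^{-K}\le\exp(44K^2/d)\le n^{O(1)}$. The functional $\ell_{K+1}$ has norm at most 2, vanishes on all answers, and equals $c_{K+1}$ at $v^*$. Hence
$$\operatorname{dist}\big(\hat p,(e,e)+\mathcal V\big)\ge n^{-O(1)}. \tag{9}$$
By (8), every $p$ in the graph of $M$ satisfies
$$\mathfrak q(p)\ge\eta\|p\|^2,\qquad\eta:=(1-\gamma)/4\ge n^{-O(1)}. \tag{10}$$
This proves the case $j=1$. Now let $j>1$ and use induction.

*Step 2: perturbing the solution.* Exchange $x_i$ and $s_i$ wherever the $x$-part of $\hat p$ is positive, and call the new variables $(y,z)$. The exchange preserves $\mathfrak q$, the point $(e,e)$ and the class of generalized calls. Now $\hat p=(0,\hat z)$, with $\hat z\ge0$ supported on $S$.

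By (10), the graph of $M$ has the form $z=Ny$, where $y^TNy\ge\eta\|y\|^2$ and $\|N\|\le1/\eta$. Also $\hat z=e-Ne$. Let $Y$ be the projection of $\mathcal V$ onto the $y$-variables. By (9), $\operatorname{dist}(e,Y)\ge n^{-O(1)}$. So there is $f\perp Y$ with $f^Te=1$ and $\|f\|\le n^{O(1)}$.

Choose a square submatrix of maximal absolute determinant in a basis matrix of $Y+\mathbb Re$. Let $A$ consist of its row indices together with $S$, and put $F=\bar A$. Then $|A|\le4K$. By Cramer's rule, there is a matrix $T$ with entries in $[-1,1]$ such that $y_F=Ty_A$ on $Y+\mathbb Re$.

The induction hypothesis gives an adversary for $j-1$ in dimension $|F|$. Let $q'$ be the vector it announces. For small numbers $\delta\ge\rho>0$, set
$$w_A=\delta e,\qquad w_F=\rho q',\qquad N_1=N-wf^T .$$
Choose $\delta=n^{-O(1)}$ so small that $\|w\|\le\min\{1,\eta/(2\|f\|)\}$. The number $\rho$ is fixed in Step 4. Then $N_1$ is positive definite, agrees with $N$ on $Y$, and satisfies $e-N_1e=\hat z+w$.

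*Step 3: inserting the smaller problem.* Let $Ey_A=(y_A,Ty_A)$ and $G=E^TN_1E$, which is positive definite. Let $B$ consist of the rows of $N_1E$ indexed by $F$. Define an injective linear map $\Psi(y_A,\tilde y,\zeta)=(y,z)$ by
$$y_F=Ty_A+\tilde y,\qquad z_F=By_A+\zeta,\qquad z_A+T^Tz_F=Gy_A-B^T\tilde y .$$
Direct substitution gives
$$\Psi(y_A,0,0)=(Ey_A,N_1Ey_A),\qquad \mathfrak q(\Psi(y_A,\tilde y,\zeta))=y_A^TGy_A+\tilde y^T\zeta. \tag{11}$$

For positive definite $M'$, let $\mathcal L(M')$ be the $d$-dimensional space of all $\Psi(y_A,\tilde y,M'\tilde y)$. By (11), it contains all answers of the first phase, including $(e,Me)$, and $\mathfrak q$ is positive definite on it. In the original variables it is thus the graph of a positive definite matrix that satisfies property 1.

Let $\mathcal S$ be a further generalized call. The affine space $\Psi^{-1}(\mathcal S)$ is nonempty because $\mathcal L(I)$ meets $\mathcal S$. Its dimension is at least $|A|+2|F|-d=|F|$. On its direction space, $y_A^TGy_A+\tilde y^T\zeta\le0$. Consequently, projection onto $(\tilde y,\zeta)$ is injective there, and the image of $\Psi^{-1}(\mathcal S)$ is a generalized call in dimension $|F|$.

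We pass this call to the smaller adversary, lift its answer to $\Psi^{-1}(\mathcal S)$, and apply $\Psi$. After $(j-1)(K-1)$ calls, the smaller adversary produces $M'$ with solution $(x',s')$. We take $\mathcal L(M')$ as the final graph.

*Step 4: the new solution.* Since $(e,N_1e)=\Psi(e_A,0,0)$, the final affine space is
$$(e,e)+\mathcal L(M')=(0,\hat z+w)+\mathcal L(M').$$
Its point $p^*=(0,\hat z+w)+\Psi(0,\rho x',\rho M'x')$ has
$$y_A=0,\quad y_F=\rho x',\quad z_F=\rho s',\quad z_A=\hat z_A+\delta e-\rho B^Tx'-\rho T^T(s'-q').$$
The norms of $B,T,x',s',q'$ are at most $n^{O(1)}$. Hence $\rho=n^{-O(1)}$ can be fixed in advance so that $z_A\ge0$ and $\|p^*\|\le n^2$. Then $p^*$ solves the LCP.

Every $p\in(e,e)+\mathcal V$ has the form $(0,\hat z+w)+\Psi(y_A,\tilde y,M'\tilde y)$, where $(\tilde y,M'\tilde y)$ lies in the span of the answers of the smaller adversary. By (11) and induction,
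$$\mathfrak q(p-p^*)\ge\rho^2(\tilde y/\rho-x')^TM'(\tilde y/\rho-x')\ge\rho^2n^{-C(j-1)}.$$
This is at least $n^{-Cj}$ if $C$ is a sufficiently large absolute constant. □

## 4. Complexity bounds

Throughout this section, $0<\varepsilon\le1/2$.

**Theorem 1.** *For every $P_*(\kappa)$-WLCP and every $(x^0,s^0)\in\mathcal F^0$ with $R>0$, Algorithm 1 stays in $\mathcal F^0$ and finds an $\varepsilon$-solution after*
$$O\big((1+\kappa)\sqrt{m+1}\,\ln(\chi/\varepsilon)\big)$$
*full-Newton steps.*

**Proof.** By the definition of $m$, at most $m$ indices have $y_i^*\le2\bar t$. At most $R^2/\bar t^2=4(m+1)$ indices have $|y_i^0-y_i^*|>\bar t$. So for each $\tau$, at most $5(m+1)$ components of $(1-\tau)y^0+\tau y^*$ lie below $\bar t$.

An update of $t$ therefore moves the target by at most $\sqrt{5(m+1)}\,\theta t\le t/(8\Lambda)$. An update of $\tau$ occurs only when $t=\bar t$, and moves it by at most $\theta R=t/(9\Lambda)$.

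Initially $\sqrt{xs}=y(\tau,t)$. Suppose that $\|y(\tau,t)-\sqrt{xs}\|\le t/(4\Lambda)$ before an update. After the update, the distance is at most $3t/(8\Lambda)\le t_+/(2\Lambda)$, where $t_+$ is the new value of $t$. Lemma 1 restores the invariant and preserves strict feasibility. At termination,
$$\|\sqrt{xs}-y^*\|\le t/4+\sqrt m\,t\le\varepsilon R.$$
The three stages take $O(1+\theta^{-1}\ln\chi)$, $O(\theta^{-1})$ and $O(\theta^{-1}\ln(1/\varepsilon))$ steps. □

**Theorem 2.** *For all $\kappa\ge0$, $x^0,s^0>0$ and $\omega\ge0$ with $R>0$, the complexity in Definition 1 satisfies*
$$\mathcal N+1\ge\frac1{33}\min\Big\{m(\varepsilon),\ \sqrt{(1+4\kappa)\,m(\varepsilon)\ln(1/\varepsilon)}\Big\}.$$

**Proof.** Let $K=\mathcal N+1$. We may assume $22K\le m(\varepsilon)$, since otherwise the claim holds. Let $F_0$ consist of $m(\varepsilon)$ indices with $\omega_i\le\varepsilon^2R^2/m(\varepsilon)$.

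Run an optimal method against the adversary of Lemma 3, adding calls with $a=0$ if it stops early. Let $x$ be its output, and make the last call with $\Delta x=x-x^0$. For $v=v^K$ and $u=Wv$, we then have
$$x=y^0+v+u,\qquad s=y^0+v-u,\qquad u=\sum_{l\le K}c_l\xi^l,$$
where $c_l=\ell_l(v)$ and $c_{K+1}=0$. The final matrix lies in $P_*(\kappa)$, so (4) holds.

Put $d=v-r$. On $\bar S$ we have $x_i=s_i=y_i^*+d_i$, so $\|d_{\bar S}\|\le\varepsilon R$. Since $Pv=r+Pd$ and $\|Pd\|\le\sqrt2\,\varepsilon R$,
$$c_1\ge\tfrac12\sqrt{\gamma\Lambda}\,(1-\sqrt2\,\varepsilon)R. \tag{12}$$

Nonnegativity of $x$ and $s$ gives $v\ge|u|-y^0$. Hence $v-Pv\ge|u|-h$, where $h=y^*+Pd$ satisfies
$$\|h_S\|\le\sqrt{2K/m(\varepsilon)}\,\varepsilon R+\sqrt\mu\,\varepsilon R\le\sqrt{2\mu}\,\varepsilon R .$$
By (7), $c_{l+1}\ge\gamma(c_l-|\xi^l|^Th)$ for $l=1,\dots,K$. We iterate this inequality and use $c_{K+1}=0$. The Cauchy–Schwarz inequality and $\gamma^{-2}-1\ge2\mu/(\gamma\Lambda)$ then give
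$$c_1\le\sum_{l=1}^K\gamma^{1-l}|\xi^l|^Th\le\|h_S\|\sqrt{\frac{\gamma^{-2K}-1}{\gamma^{-2}-1}}\le\varepsilon R\sqrt{\gamma\Lambda(\gamma^{-2K}-1)} .$$

Compare this with (12). With $z=1/(2\varepsilon)\ge1$, we obtain
$$\gamma^{-2K}\ge1+\Big(z-\frac1{\sqrt2}\Big)^2\ge1+\frac{2z-1}{12}\ge\varepsilon^{-1/12}.$$
On the other hand, $\ln\gamma^{-2K}\le4\mu K/\Lambda=88K^2/(\Lambda m(\varepsilon))$. Therefore $1056K^2\ge\Lambda m(\varepsilon)\ln(1/\varepsilon)$, and $1056<33^2$. □

**Corollary 1.** *There are absolute constants $c,C'>0$ such that, for all data as in Theorem 2,*
$$c\min\big\{m+1,\sqrt{(1+\kappa)(m+1)}\big\}\le\mathcal N+1\le C'(1+\kappa)\sqrt{m+1}\,\ln(\chi/\varepsilon).$$

**Proof.** Every $\varepsilon$-solution is a $\frac12$-solution, and $m(\frac12)\ge\lfloor m/4\rfloor$. Apply Theorems 1 and 2, using $\mathcal N+1\ge1$ when $m<4$. □

The hard matrices in Theorem 2 are triangular up to a permutation. By Lemma 3, their condition number in the normalized variables is polynomial in $n$ and $\kappa$. The difficulty comes from how little each Newton system reveals.

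**Theorem 3.** *There is an absolute constant $c>0$ such that, for $n\ge2$, $\kappa=0$, $\omega=0$ and $x^0=s^0=e$, the complexity in Definition 1 satisfies*
$$\mathcal N+1\ge c\min\Big\{n,\ \sqrt{\frac n{\ln n}}\,\ln\frac1\varepsilon\Big\},\qquad \mathcal N=O\Big(\min\Big\{n,\ \sqrt n\,\ln\frac1\varepsilon\Big\}\Big).$$

**Proof.** Here $m(\varepsilon)=m=n$ and $\chi=1$, so the upper bound follows from Theorem 1 and $\mathcal N\le n$.

For the lower bound, we may assume that $n$ is large, by decreasing $c$. Let $C$ and $K$ be as in Lemma 4. If $\ln(1/\varepsilon)\le(2C+1)\ln n$, the claim follows from Theorem 2. Assume the contrary, and put $j=\lceil(\mathcal N+1)/(K-1)\rceil$, so that
$$\mathcal N+1>(j-1)(K-1). \tag{13}$$

If $4Kj>n/2$, then (13) gives $\mathcal N=\Omega(n)$. Otherwise, run an optimal method against the adversary of Lemma 4 with $d=n$. Use one further call to compute $Mx$ for its output $x$. Then $p=(x,Mx+q)$ lies in $(0,q)+\mathcal V$. Since $p,p^*\ge0$ and $\mathfrak q(p^*)=0$,
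$$\varepsilon^2n\ge\mathfrak q(p)\ge\mathfrak q(p-p^*)\ge n^{-Cj}.$$
Thus $j\ge\ln(1/\varepsilon)/(C\ln n)\ge2$, and (13) gives the claim. □

## 5. Linear optimization

In linear optimization, primal and dual directions are exactly orthogonal, and a Newton system involves both the constraint matrix and its transpose. A different adversary is needed.

Let $A\in\mathbb R^{\lfloor n/2\rfloor\times n}$ have orthonormal rows, and consider
$$\min\{e^Tx:Ax=Ae,\ x\ge0\},\qquad\max\{(Ae)^Ty:A^Ty+s=e,\ s\ge0\}. \tag{14}$$
The point $(x,y,s)=(e,0,e)$ lies on the central path and has duality gap $n$. In this section, a call consists of $\alpha,\beta>0$ and arbitrary $f,g,a$, and returns the solution of
$$A\Delta x=f,\qquad A^T\Delta y+\Delta s=g,\qquad\alpha\Delta x+\beta\Delta s=a. \tag{15}$$
Since $AA^T=I$, products with $A$ and $A^T$ are calls with $\alpha=\beta=e$.

The next lemma is close to the leverage score reweighting of Cohen et al. [15]. We give a direct proof.

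**Lemma 5.** *Let $U\subseteq\mathbb R^N$ have dimension at most $d$, where $d\ge1$ is an integer and $N\ge4d$. There are $\delta\perp U$ and an index $i$ such that*
$$\delta_i=1,\qquad\max_{j\ne i}|\delta_j|\le8d/N,\qquad\sum_{j\ne i}\delta_j^2\le8d/N .$$

**Proof.** Choose a uniformly random set $T$ of $4d$ indices and a uniformly random $i\in T$. Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto the restriction of $U$. The mean of $\Pi_{ii}$ is at most $1/4$. So we can fix $i$ such that, conditionally on this $i$, the event $\Pi_{ii}\le1/2$ has probability at least $1/2$. Condition on this event as well. Each $j\ne i$ now belongs to $T$ with probability at most $8d/N$.

Extend $g=(e_i-\Pi e_i)/(1-\Pi_{ii})$ by zero outside $T$. Then $g\perp U$, $g_i=1$ and $\sum_{j\ne i}g_j^2\le1$. The vector $\delta=\mathbb Eg$ satisfies $|\delta_j|\le8d/N$ and, by the Cauchy–Schwarz inequality, $\delta_j^2\le(8d/N)\,\mathbb Eg_j^2$ for $j\ne i$. □

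**Theorem 4.** *Suppose that a deterministic method accesses $A$ only through at most $k$ calls (15), where $k+2\le\sqrt n/4000$. Then there is a problem (14) on which its output $(x,y,s)$ is infeasible or has $x^Ts\ge n/2$.*

**Proof.** Let $K=k+2$ and $H=\sqrt{2n}$. The adversary maintains orthogonal subspaces $\mathcal P$ and $\mathcal Q$, initially zero, and a linear isometry $J:\mathcal Q\to\mathbb R^{\lfloor n/2\rfloor}$. Each call will increase $\dim\mathcal P+\dim\mathcal Q$ by at most 3. At the end it chooses $A$ with orthonormal rows such that $A$ vanishes on $\mathcal P$, its row space contains $\mathcal Q$, and $A=J$ on $\mathcal Q$.

It also maintains vectors $\bar x,\bar s\ge0$, initially $e/4$, with
$$\bar x-e\perp\mathcal Q,\qquad\bar s-e\perp\mathcal P,\qquad e^T\bar x=e^T\bar s=\frac n4,\qquad(\bar x-e)^T(\bar s-e)=\frac{9n}{16}. \tag{16}$$
Put $z_x=\max\{e/4-\bar x,0\}$ and $z_s=\max\{e/4-\bar s,0\}$. Each call will increase $\|z_x\|^2$ and $\|z_s\|^2$ by at most $H/4+640K$, so both stay below $n/256$. Consequently, each of $\bar x$ and $\bar s$ has at most $n/4$ components below $1/8$.

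*Step 1: reduction to $f=g=0$.* If $f\notin J\mathcal Q$, add to $\mathcal Q$ a unit vector orthogonal to $\mathcal P$, $\mathcal Q$ and $\bar x-e$, and extend $J$ so that $f\in J\mathcal Q$. Now $A^Tf=J^{-1}f$ is determined. Subtract it from $\Delta x$, and subtract $g$ from $\Delta s$.

With $D=\operatorname{diag}\sqrt{\alpha/\beta}$, it remains to choose $\Delta x\in\ker A$ and $\Delta s\in\operatorname{range}A^T$ with $D\Delta x+D^{-1}\Delta s=\tilde a$, for a known $\tilde a$. Let $\mathcal R=(D\mathcal P\oplus D^{-1}\mathcal Q)^\perp$, and decompose $\tilde a=a_P+a_Q+a'$ accordingly. Let $\xi$ and $\sigma$ be the projections of $D(\bar x-e)$ and $D^{-1}(\bar s-e)$ onto $\mathcal R$. By (16), $\xi^T\sigma=9n/16$.

*Step 2: updating $\bar x$ and $\bar s$.* Split the indices into two halves, so that every $D_{ii}$ in the first half is at least every $D_{jj}$ in the second. Let $F_x$ be the set of indices in the first half with $\bar x_i\ge1/8$. Let $F_s$ be the set of indices in the second half with $\bar s_i\ge1/8$. Both sets have at least $n/5$ elements.

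We seek $\delta^x$ supported on $F_x$ and $\delta^s$ supported on $F_s$ such that:

- $D\delta^x$ and $D^{-1}\delta^s$ lie in $\mathcal R$ and are orthogonal to $a'$, $\xi$ and $\sigma$;
- $\delta^x$ is orthogonal to $e$ and $z_x$, and $\delta^s$ is orthogonal to $e$ and $z_s$.

Each vector is subject to at most $3K+5\le8K$ linear conditions. By Lemma 5, scaled by $H$, each can be chosen with one component equal to $H$. Its other components have absolute value at most $320HK/n\le1/8$ and sum of squares at most $640K$.

Replace $\bar x$ by $\bar x+\delta^x$ and $\bar s$ by $\bar s+\delta^s$. Nonnegativity and (16) are preserved. If $i$ is the distinguished index of $\delta^x$, then $\|z_x\|^2$ increases by at most
$$-2\sum_{j\ne i}(z_x)_j\delta_j^x+640K=2(z_x)_iH+640K\le H/4+640K .$$
The same holds for $z_s$.

*Step 3: the answer.* Put $\xi_+=\xi+D\delta^x$ and $\sigma_+=\sigma+D^{-1}\delta^s$. The choice of halves gives $\|D\delta^x\|\,\|D^{-1}\delta^s\|\ge H^2=2n$. Hence, for all real $\lambda,\nu$,
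$$\|\lambda\xi_++\nu\sigma_+\|^2-\|\lambda\xi-\nu\sigma\|^2=\frac{9n}4\lambda\nu+\lambda^2\|D\delta^x\|^2+\nu^2\|D^{-1}\delta^s\|^2\ge0 .$$
The functional $\lambda\xi_++\nu\sigma_+\mapsto(a')^T(\lambda\xi-\nu\sigma)$ is therefore well defined and has norm at most $\|a'\|$. Since $\dim\mathcal R\ge3$, it is represented by some $b\in\mathcal R$ with $\|b\|=\|a'\|$. Thus
$$a'-b\perp\xi_+,\qquad a'+b\perp\sigma_+,\qquad a'+b\perp a'-b .$$
The adversary sets
$$D\Delta x=a_P+\tfrac12(a'+b),\qquad D^{-1}\Delta s=a_Q+\tfrac12(a'-b).$$
It adds $\Delta x$ to $\mathcal P$ and $\Delta s$ to $\mathcal Q$, extends $J$, and sets $\Delta y=-J\Delta s$. The three orthogonality relations preserve (16) and $\mathcal P\perp\mathcal Q$.

*Step 4: the output.* Use the two remaining calls to compute $A(x-e)$ and $A^Ty$. If the output is feasible, then $x-e\in\mathcal P$ and $s-e\in\mathcal Q$. By (16),
$$0=(\bar s-e)^T(x-e)=\bar s^Tx-e^Tx+\tfrac34n,$$
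so $e^Tx\ge3n/4$. In the same way, $e^Ts\ge3n/4$. Since $(x-e)^T(s-e)=0$, we conclude that $x^Ts=e^Tx+e^Ts-n\ge n/2$. □

## 6. Conclusions

For deterministic methods that access the matrix only through Newton systems, the exponent $1/2$ in the classical iteration bound cannot be lowered, even for linear optimization. This covers every choice of AET, kernel function, weighted path, neighborhood and step length within that model. For the WLCP with fixed $\kappa$, the weights and the starting point affect the worst-case complexity only through the effective dimension, up to a logarithmic factor.

Three gaps remain. The bounds of Theorem 3 differ by a factor of at most $O(\sqrt{\ln n})$. The lower bound of Corollary 1 grows like $\sqrt{1+\kappa}$ until it reaches $m$, while the upper bound is linear in $\kappa$. Finally, our adversaries are adaptive, so it is open whether a randomized method can use substantially fewer than $\sqrt n$ Newton systems.
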